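# False Fixed Points in Stochastic Approximation and Q-Learning with Linear Features

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider Markov decision problems whose optimal Q-function is a linear combination of $d$ known features, and stochastic approximation algorithms whose update rule is time-invariant and uses one simulated transition at a time. For suitable features, we show that every such algorithm with at most $\exp(\Omega(\min\{\sqrt d,\,1/(1-\beta)\}))$ components fails on some problem with two actions per state and discount factor $\beta\le 1$: its mean update has either no fixed point, or one that yields a suboptimal policy. Under differentiability and linear stability conditions, the random iteration itself can be trapped there. For unrestricted action sets and fixed $\beta<1$, we show that $e^{\Theta(d)}$ components are necessary and sufficient to avoid this failure. The construction also gives an exponential lower bound on the number of simulations needed by arbitrary algorithms, with two actions per state.

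## 1 Introduction

This paper asks whether the convergence theory of Q-learning can be freed from the lookup table. Watkins and Dayan [WD] proved that Q-learning converges. Tsitsiklis [T] identified it as a stochastic approximation algorithm, and showed that convergence survives experience-driven exploration, outdated information and, in suitable problems, the absence of discounting. These results require one component for every state-action pair.

In large problems the table is replaced by a linear combination of $d$ features. The most favorable case is the one in which the optimal Q-function $Q^*$ is exactly such a combination. Only $d$ numbers are then unknown, and one would hope to find them by an iteration of the form
$$x:=x+\alpha\,G(x,\text{observed transition}),$$
where the number of components of $x$ is polynomial in $d$.

The obvious choice of $G$ can diverge [B]. Many remedies have been proposed, including gradient corrections [MSBS], matrix gains [DM], and target networks with regularization [ZYW]. Their guarantees either need further assumptions or allow limits other than $Q^*$. Indeed, the projected Bellman equation can have several solutions even when $Q^*$ is representable [MM]. Such counterexamples concern particular algorithms, and leave open the possibility that a better $G$ exists.

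We show that, for some features, no $G$ with polynomially many components has a correct fixed point on every problem and no incorrect ones. The result holds with two actions per state and an effective horizon of order $\sqrt d$. It holds even if the costs are known and the algorithm chooses which pair to simulate. No regularity is required of $G$, and the components of $x$ may have any meaning. The restrictions are that $G$ does not change with time and sees one transition at a time. A global convergence theorem of the kind proved in [T] is therefore impossible for any such algorithm. In the other direction, for discounted problems, exponentially many components suffice to recover the full guarantee of [T], however many states there are.

The closest earlier results bound the number of samples. Weisz, Amortila and Szepesvári [WAS] and Wang, Wang and Kakade [WWK] obtained exponential bounds for problems with horizon $H$ and exponentially many actions. Weisz, Szepesvári and György [WSG] obtained a bound exponential in $\min\{d^{1/4},H^{1/2}\}$, with a number of actions of that order. They also gave a polynomial upper bound for a fixed number of actions and deterministic transitions, leaving open the case of a fixed number of actions and random transitions. As a by-product, we obtain a bound exponential in $\min\{d,H\}^{1/2}$ for two actions.

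Sample bounds do not rule out convergence in the limit, since rare differences between two problems are eventually observed. There are also lower bounds for exact data, but they concern pairs selected in advance [Z] or a prescribed list of moments [PKBK]. To our knowledge, none of them applies here. A single component of $G$ can aggregate information from all pairs, and what it measures depends on the point $x$ that the algorithm has reached. We must therefore construct a problem whose solution cannot be certified by *any* short list of exact expectations, even a list chosen with full knowledge of the problem.

Section 2 describes the model and states the general results. Section 3 contains a lemma on matching expectations. Sections 4, 5 and 6 prove the results of Section 2. Section 7 draws the consequences for Q-learning and other algorithms, and Section 8 concludes.

## 2 Model and Assumptions

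We have a finite state space, a finite set of actions at each state, and a discount factor $\beta\in(0,1]$. Let $\mathcal P$ be the set of state-action pairs. Applying a pair $p$ incurs a cost $c_p$ of finite variance and, independently, leads to state $j$ with probability $P(p,j)$. If $\beta=1$, we require that every policy reach a cost-free absorbing state with probability 1. The optimal Q-function $Q^*$ is the unique solution of Bellman's equation
$$Q(p)=E[c_p]+\beta\sum_j P(p,j)\min_u Q(j,u),\qquad p\in\mathcal P, \tag{1}$$
where $Q$ is set to zero at the absorbing state if $\beta=1$.

The features span a subspace $\mathcal S\subset\mathbb R^{\mathcal P}$ of dimension at most $d$.

**Assumption 1** *The vector $Q^*$ belongs to $\mathcal S$.*

The states, the actions, $\beta$ and $\mathcal S$ form a *setting*, which is known to the designer of the algorithm. An *instance* $M$ of the setting is a choice of costs and transition probabilities that satisfies Assumption 1.

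An *algorithm with $m$ components* maintains a vector $x(t)\in\mathbb R^m$. At time $t$ it draws a pair $p(t)$ from a distribution $\mu(\cdot\mid x(t))$, obtains a fresh sample $c(t)$, $j(t)$ of the cost and the successor, and sets
$$x(t+1)=x(t)+\alpha(t)\,G\big(x(t),p(t),c(t),j(t)\big). \tag{2}$$
It also has a rule that associates a stationary policy $\pi(x)$ with each $x$. The maps $\mu$, $G$ and $\pi$ may depend on the setting in any way. The mean update on the instance $M$ is
$$f(x;M)=\sum_{p,j}\mu(p\mid x)\,P(p,j)\,E\big[G(x,p,c_p,j)\big]. \tag{3}$$
In the notation of [T], the iteration mapping is $F(x)=x+f(x;M)$. We accordingly call the zeros of $f(\cdot\,;M)$ *fixed points*.

An algorithm is *sound* if, on every instance of the setting, it has a fixed point and $\pi(x)$ is optimal at every fixed point $x$. This is a minimal requirement for a global convergence theory. The theorems of [T] allow any initial condition and allow the noise to vanish, in which case an iteration started at a fixed point stays there. A false fixed point also rules out a global Lyapunov function, or global stability of the associated differential equation.

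A *linear statistic* is a function of the form $\sum_{p,j}a(p,j)P(p,j)$. Let $M_0$ be an instance with deterministic costs. We call $M_0$ *$N$-ambiguous* if there are a state $s^\circ$ and a *gap* $\delta>0$ with the following property. For every list of at most $N$ linear statistics, there is an instance $M_1$ such that:

a) $M_1$ has the same costs as $M_0$, and the same transitions have positive probability;

b) every statistic on the list takes the same value on $M_0$ and $M_1$;

c) for each action at $s^\circ$, in at least one of the two instances, its $Q^*$-value exceeds the minimum at $s^\circ$ by at least $\delta$.

We can now state our general results. The letter $c$, without a subscript or an argument, denotes a positive absolute constant, and $1/(1-\beta)=\infty$ if $\beta=1$.

**Theorem 1** *Let $\beta\in(0,1]$, and suppose that $\kappa=\min\{\sqrt d,\,1/(1-\beta)\}$ exceeds an absolute constant. There is a setting with at most two actions per state that has an $e^{c\kappa}$-ambiguous instance $M_0$. The costs of $M_0$ lie in $[-1,1]$, the gap is $1/480$, and $M_0$ has a unique optimal action at every state.*

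**Theorem 2** *Fix $\beta\in(0,1]$. For all sufficiently large $d$, there is a setting, with exponentially many actions, that has an $e^{c\beta^2d}$-ambiguous instance.*

**Theorem 3** *Every setting with $\beta<1$ has a sound algorithm with at most $(7/(1-\beta))^d$ components. Its estimate of $Q^*$ converges to $Q^*$ with probability 1 under the conditions of [T] on stepsizes and outdated information, which are recalled in Section 6.*

## 3 Preliminaries

Both lower bounds start from a large family of vectors that satisfy almost all of the equations (1) for one and the same problem. In this section, we show how to turn such a family into an ambiguous instance.

It is convenient to specify the *weights* $\beta P(p,j)$ instead of the probabilities. There is always a cost-free absorbing state, which receives all unassigned probability. There are also two states $\oplus$ and $\ominus$, each with a single action, whose costs are $B$ and $-B$, respectively.

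A *template* has the following further ingredients.

- Every pair $p$ has a deterministic base cost $c(p)$.
- Some pairs are called *nodes*. A node has nonnegative base weights $W(p,j)$. Every other pair, including those at $\oplus$ and $\ominus$, leads directly to the absorbing state.
- There are $L$ distinguished states $s_1,\dots,s_L$, called *probes*.
- There is a finite set $Z$ of *keys*, divided into $L$ classes of equal size. The class of $z$ is denoted by $y(z)$.
- Every key $z$ has a vector $Q^z\in\mathbb R^{\mathcal P}$, with $Q^z(p)=c(p)$ whenever $p$ is not a node.

We let $V^z(j)=\min_uQ^z(j,u)$, and define the residual at a node by
$$v^z(p)=Q^z(p)-c(p)-\sum_jW(p,j)V^z(j). \tag{4}$$

**Assumption 2** *There are positive numbers $\eta$, $K$, $\rho$ and $\sigma_p$ such that, for every node $p$ and every key $z$:*

*a) $V^z(s_y)=-1$ if $y=y(z)$, and $V^z(s_y)=0$ otherwise;*

*b) the residual at $p$ is nonzero for at most a fraction $\eta$ of the keys;*

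*c) $|v^z(p)|\le K$ and $|v^z(p)|+\rho\le B\sigma_p$;*

*d) $\sum_jW(p,j)+2\sigma_p+3\rho L<\beta$.*

Consider arrays $\zeta$ and $\xi$ with $|\zeta(p)|\le B\sigma_p$ and $|\xi(p,y)|\le1$. We define a problem $M(\zeta,\xi)$ by making three changes at every node $p$:

1. We add $2\rho$ to the cost.
2. We add weight $\sigma_p+\zeta(p)/(2B)$ to $\oplus$ and weight $\sigma_p-\zeta(p)/(2B)$ to $\ominus$.
3. We add weight $\rho(2+\xi(p,y))$ to each probe $s_y$.

All added weights are positive. By Assumption 2(d), every pair leads to the absorbing state with positive probability, so that the case $\beta=1$ is allowed. These problems all have the same costs and the same possible transitions, and their transition probabilities are affine in $(\zeta,\xi)$.

When $Q=Q^z$, the three changes add $\zeta(p)-\rho\,\xi(p,y(z))$ to the right-hand side of Eq. (1). Hence $Q^z$ is the optimal Q-function of $M(\zeta,\xi)$ provided that
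$$\zeta(p)=v^z(p)+\rho\,\xi(p,y(z))\qquad\text{for every node }p. \tag{5}$$
By Assumption 2(c), this choice of $\zeta$ is allowed for every allowed $\xi$.

Let $M_0=M(0,0)$, and let $Q^0$ be its optimal Q-function. We take $\mathcal S$ to be the span of $Q^0$ and the vectors $Q^z$. Then $M_0$ and all problems satisfying Eq. (5) are instances.

**Lemma 1** *Let Assumption 2 hold, and suppose that $2N<L$ and $2NK\eta\le\rho$. For any $N$ linear statistics, there are a key $z$ and allowed arrays $\zeta,\xi$ satisfying Eq. (5), such that the statistics agree on $M_0$ and $M(\zeta,\xi)$.*

**Proof:** The change in the $r$th statistic, from $M_0$ to $M(\zeta,\xi)$, has the form $\langle a_r,\zeta\rangle+\langle b_r,\xi\rangle$.

We first find many keys whose residuals have little effect on the statistics. Let $\mathcal A$ be the span of $a_1,\dots,a_N$. Choose a basis of $\mathcal A$ with the largest absolute determinant among bases whose vectors have unit $\ell_1$ norm (an Auerbach basis). By Cramer's rule, the coordinates of any $a\in\mathcal A$ in this basis are bounded in magnitude by $\|a\|_1$. Let $\omega(p)$ be the sum of the magnitudes of the basis vectors at $p$. Then
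$$\sum_p\omega(p)\le N,\qquad |a(p)|\le\omega(p)\|a\|_1\quad\text{for all }a\in\mathcal A.$$
By Assumption 2(b)-(c), the average of $\sum_p\omega(p)|v^z(p)|$ over the keys is at most $NK\eta\le\rho/2$. At least half of the keys therefore satisfy
$$|\langle a,v^z\rangle|\le\rho\|a\|_1\qquad\text{for all }a\in\mathcal A. \tag{6}$$
These keys meet at least $L/2>N$ classes.

Suppose that the lemma is false. Fix a key satisfying Eq. (6), and let $y=y(z)$. Let $\xi$ range over its cube, with $\zeta$ given by Eq. (5). The vector of changes in the statistics then ranges over a compact convex set that does not contain zero. By the separating hyperplane theorem, there is a linear combination $(a,b)$ of the pairs $(a_r,b_r)$ such that
$$\langle a,v^z\rangle+\rho\langle a,\xi(\cdot,y)\rangle+\langle b,\xi\rangle>0\qquad\text{whenever }\|\xi\|_\infty\le1.$$
Minimizing over $\xi$ and using Eq. (6), we obtain
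$$\|b(\cdot,y)+\rho a\|_1+\sum_{y'\ne y}\|b(\cdot,y')\|_1<\rho\|a\|_1.$$
Since $\rho\|a\|_1\le\|b(\cdot,y)+\rho a\|_1+\|b(\cdot,y)\|_1$, it follows that
$$\sum_{y'\ne y}\|b(\cdot,y')\|_1<\|b(\cdot,y)\|_1. \tag{7}$$

Thus, for more than $N$ classes $y$, the span of $b_1,\dots,b_N$ contains an array $b^y$ satisfying Eq. (7). These arrays must be linearly dependent, say $\sum_yt_yb^y=0$ with $t\neq0$. Considering column $y$ of this relation and summing over $y$, we get
$$\sum_y|t_y|\,\|b^y(\cdot,y)\|_1\le\sum_{y'}|t_{y'}|\sum_{y\ne y'}\|b^{y'}(\cdot,y)\|_1.$$
This contradicts Eq. (7). **q.e.d.**

## 4 Proof of Theorem 1

We first describe the idea. A key is a binary word $z$. We would like to charge the controller an amount $\ell(z)$, where $\ell$ is affine, using costs that do not depend on $z$. To do so, we let the controller spell out a word, charge it according to that word, and add a penalty for spelling errors that is steep enough to make $z$ the best word to spell.

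The penalty itself depends on $z$, so it must be collected in a later round by the same device. We make it a concave quadratic function of the number of errors, and have the word spelled twice. The penalty is steep during the first spelling, when the charge is assessed. It is nearly flat around the typical number of errors at the end of the second. On that typical range it equals, up to a constant, an average of functions $\min\{0,\ell'(z)\}$ with small slopes. Each of these is a choice between two actions, and the construction closes on itself.

Binary keys and values that are polynomials in a Hamming distance were used in [WSG]. The repeated spelling and the random choice of $\ell'$ are what allow us to work with two actions.

Let $k=48\Delta$ be the largest multiple of 48 that does not exceed $\kappa/10$. We will only use that $k$ is large and that
$$k^2\le d,\qquad\beta\ge1-\frac1{10k}. \tag{8}$$
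Let $Z=\{0,1\}^k$, and extend each key by letting $z_{k+i}=z_i$. For a binary word $b$ of length $h\le2k$, let $e(b,z)$ be the number of indices $r\le h$ with $b_r\ne z_r$. This is an affine function of $z$. Define
$$J=k+\Delta+1,\qquad\mathcal T=\{k-\Delta+1,\dots,J\},\qquad D=|\mathcal T|=2\Delta+1\le k/16.$$
The penalty is $\psi(e)=Je-e(e-1)/2$. It satisfies $\psi(0)=0$ and
$$\psi(e+1)-\psi(e)=J-e,\qquad\psi(e)-\psi(J)=-\tfrac12(J-e)(J-e+1). \tag{9}$$
We also have $(k^2+k)/2<\psi(J)\le k^2$, and $0\le\psi(e)\le\psi(J)$ for integers $0\le e\le2k$.

Let $l=\lfloor\Delta/200\rfloor$ and $L=2^l$. The class of a key is given by its first $l$ bits. Let $\mathcal L$ be the following list of affine functions of $z$:
$$
\begin{aligned}
\ell_{b,\tau}(z)&=4D\,(e(b,z)-\tau),&&b\in\{0,1\}^{2k},\ \tau\in\mathcal T,\\
\ell_y(z)&=e(y,z)-1,&&y\in\{0,1\}^l,\\
\ell^\circ(z)&=-k^2/4.
\end{aligned}
$$
Every $\ell\in\mathcal L$ satisfies $|\ell(z)|\le k^2/3$ on $Z$. Its slopes $\lambda_1,\dots,\lambda_k$ are integers of magnitude at most $8D\le k/2$. We associate with $\ell$ the coefficients
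$$\gamma_0=\ell(0),\qquad\gamma_i=\lambda_i-\tfrac12,\qquad\gamma_{k+i}=\tfrac12,\qquad i=1,\dots,k,$$
so that $\ell(z)=\gamma_0+\sum_{r=1}^{2k}\gamma_rz_r$. The halves ensure that $\gamma_r\ne0$ for $r\ge1$, which will exclude ties.

We now define the template. For each $\ell\in\mathcal L$, there is a state $[\ell]$ with actions *stop* and *go*. Stopping is free and leads to the absorbing state. For each word $b$ of length less than $2k$, including the empty word $\emptyset$, there is a state $[\ell,b]$ with actions 0 and 1. The probes are the states $[\ell_y]$, and $s^\circ=[\ell^\circ]$.

We write $(\ell,\emptyset)$ for the action *go* at $[\ell]$, and $(\ell,bu)$ for the action $u$ at $[\ell,b]$. These pairs are the nodes. Thus, there is one node $(\ell,b)$ for every word $b$ of length $h\le2k$. We use the convention $b_0=1$, and let
$$\theta=2^{-1/(2k)},\qquad B=120k^2,\qquad\rho=\frac1{60kL}.$$
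The data at the node $p=(\ell,b)$ are as follows.

- If $h<2k$, the base cost is $\theta^{-h}\gamma_hb_h$, the state $[\ell,b]$ has base weight $\theta$, and $\sigma_p=1/(40k)$.
- If $h=2k$, the base cost is $2\gamma_{2k}b_{2k}+2\psi(J)$, each state $[\ell_{b,\tau}]$, $\tau\in\mathcal T$, has base weight $1/(2D)$, and $\sigma_p=1/8$.

Finally, we let
$$Q^z(\ell,b)=\theta^{-h}\Big(\gamma_hb_h+\sum_{r=h+1}^{2k}\gamma_rz_r+\psi\big(e(b,z)\big)\Big). \tag{10}$$
In particular, $Q^z(\ell,\emptyset)=\ell(z)$, and
$$V^z([\ell])=\min\{0,\ell(z)\}. \tag{11}$$

**Lemma 2** *Assumption 2 holds with $K=k^2$ and $\eta=2e^{-\Delta/96}$.*

**Proof:** Part (a) follows from Eq. (11).

For part (d), note that $\theta\le1-1/(4k)$. The total weight is at most $1-3/(20k)$ if $h<2k$, and at most $3/4+1/(20k)$ if $h=2k$. Both are less than $\beta$, by Eq. (8).

Fix a node $(\ell,b)$ and write $e=e(b,z)$. Call the key *typical* for this node if $|e-h/2|\le\Delta$. For a uniformly random key, $e-h/2$ is a sum of $k$ independent zero-mean terms, one per bit of the key, each lying in $[-1,1]$. By Hoeffding's inequality, the fraction of atypical keys is at most $2e^{-\Delta^2/(2k)}=\eta$. It remains to bound the residual and to show that it vanishes for typical keys.

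Suppose that $h<2k$. We compare the actions $z_{h+1}$ and $1-z_{h+1}$ at $[\ell,b]$. Equations (4), (9) and (10) give
$$v^z(\ell,b)=\theta^{-h}\max\big\{0,\ \gamma_{h+1}(2z_{h+1}-1)-(J-e)\big\}.$$
Let the key be typical. If $h<k$, then $J-e>k/2+1>|\gamma_{h+1}|$. If $h\ge k$, then $J-e\ge1>|\gamma_{h+1}|$. In both cases the residual is zero. For an arbitrary key, we have $e-J\le k-3$ and $\theta^{-h}\le2$, so that $|v^z|\le3k-5$. Part (c) follows because $B\sigma_p=3k$.

Suppose that $h=2k$. Equations (4), (10) and (11) give
$$v^z(\ell,b)=2\Big(\psi(e)-\psi(J)-\sum_{\tau\in\mathcal T}\min\{0,e-\tau\}\Big).$$
For $e\le J$, Eq. (9) shows that $\psi(e)-\psi(J)=\sum_{\tau=e+1}^J(e-\tau)$. The residual is therefore zero when $k-\Delta\le e\le J$, and this range includes all typical keys. If $e<k-\Delta$, its magnitude is $2\sum_{\tau=e+1}^{k-\Delta}(\tau-e)\le k^2$. If $e>J$, its magnitude is $(e-J)(e-J-1)\le k^2$. Part (c) follows because $B\sigma_p=15k^2$. **q.e.d.**

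**Lemma 3** *In $M_0$, every state has a unique optimal action. At $s^\circ$ this action is to stop, and $Q^0(\ell^\circ,\emptyset)>k^2/4$.*

**Proof:** Consider the vector that equals the cost at every pair that is not a node, and is given at the nodes by
$$Q(\ell,b)=\theta^{-h}\Big(\gamma_hb_h+\sum_{r=h+1}^{2k}\min\{0,\gamma_r\}+\psi(J)\Big)+2\rho\sum_{i=0}^{2k-h}\theta^i. \tag{12}$$
We have
$$Q(\ell,\emptyset)\ge\min_z\ell(z)-\frac k2+\psi(J)>\min_z\ell(z)+\frac{k^2}2>0.$$
The minimum of $Q$ at each state $[\ell]$ is therefore zero, and is attained only by stopping. In particular, the probes contribute nothing to Eq. (1), and the contributions of $\oplus$ and $\ominus$ cancel.

At a node with $h=2k$, Eq. (1) thus reads $Q(\ell,b)=c(\ell,b)+2\rho$. At the other nodes, it reads $Q(\ell,b)=c(\ell,b)+2\rho+\theta\min_uQ(\ell,bu)$. Equation (12) satisfies both relations, so that $Q=Q^0$.

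The values of the two actions at $[\ell,b]$ differ by $\theta^{-h-1}\gamma_{h+1}\ne0$. The last assertion is the inequality displayed above, with $\ell=\ell^\circ$. **q.e.d.**

We can now complete the proof. By Eq. (10), every component of $Q^z$ is a polynomial of degree at most 2 in $z\in\{0,1\}^k$. Hence
$$\dim\mathcal S\le2+k(k+1)/2\le k^2\le d.$$
Since $L^2\le2^{\Delta/100}$, we have $120k^3L^2\le e^{\Delta/96}$ when $k$ is large. This says that $LK\eta\le\rho$, so Lemma 1 applies to every $N<L/2$. For a suitable $c$, this includes every $N\le e^{c\kappa}$.

Let $M_1$ be the instance provided by Lemma 1. At $s^\circ$, stopping has value zero in both instances. The action *go* has value $-k^2/4$ in $M_1$ and more than $k^2/4$ in $M_0$.

Finally, $\sum_r|\gamma_r|\le k^2+k$. It follows that the costs, and the values in Eqs. (10) and (12), are bounded in magnitude by $5k^2$ at the nodes, and by $B$ everywhere. We divide all costs by $B$. The costs and all components of $Q^0$ and $Q^z$ then lie in $[-1,1]$, and the gap becomes $1/480$.

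## 5 Proof of Theorem 2

With many actions, the controller can name a key in a single step. We use nearly orthogonal keys, as in [WAS, WWK].

Let $\epsilon=\beta/8$ and $L=\lfloor\exp(\epsilon^2(d-2)/16)\rfloor$. Draw $L^4$ vectors in $\mathbb R^{d-2}$ with independent, equally likely entries $\pm1/\sqrt{d-2}$. A given inner product exceeds $\epsilon$ in magnitude with probability at most $2e^{-\epsilon^2(d-2)/2}$. By the union bound, there is a set $Z$ of $L^4$ unit vectors with $|\langle b,z\rangle|\le\epsilon$ for all distinct $b,z\in Z$. Divide it into $L$ classes of equal size.

Let $\mathcal L$ consist of the following functions on $Z$:

- the zero function;
- for each class $y$, the function $\ell_y$ that equals $-1$ on that class and zero elsewhere;
- for each $b\in Z$, the function $\ell_b$ with $\ell_b(b)=0$ and $\ell_b(z)=-4\langle b,z\rangle/\beta$ for $z\ne b$.

The values of each function lie in an interval of length 1.

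For each $\ell\in\mathcal L$, there is a state $[\ell]$ with action set $Z$. The probes are the states $[\ell_y]$. Every pair $(\ell,b)$ is a node, with base cost $\ell(b)+2$ and base weight $\beta/2$ on $[\ell_b]$. We let
$$Q^z(\ell,b)=\ell(b)+2-2\langle b,z\rangle.$$
For $b\ne z$, we have $2-2\langle b,z\rangle\ge7/4>1$. The minimum over $b$ is therefore attained at $b=z$, and $V^z([\ell])=\ell(z)$. It follows that $v^z(\ell,b)$ equals $-2$ if $b=z$, and zero otherwise.

The state $s^\circ$ has a free action *stop*, which leads to the absorbing state, and an action *go*. The latter is a node with base cost $-\beta/4$ and base weight $\beta/2$ on $[0]$. We let $Q^z=-\beta/4$ there, so that its residual is zero.

Assumption 2 holds with
$$K=2,\qquad\eta=L^{-4},\qquad\sigma_p=\beta/8,\qquad\rho=\beta/(15L),\qquad B=24/\beta.$$
The vector $Q^z$ is affine in $z$, so that $\dim\mathcal S\le d$. Once $L^2\ge30/\beta$, Lemma 1 applies to every $N<L/2$. For large $d$, this includes every $N\le e^{c\beta^2d}$.

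In the instance provided by Lemma 1, *go* has value $-\beta/4$. In $M_0$, every cost at a state $[\ell]$ is at least 1, and the contributions of $\oplus$ and $\ominus$ cancel. The optimal cost from each state $[\ell]$ is therefore at least 1, and *go* has value at least $-\beta/4+\beta/2=\beta/4$. Since stopping has value zero in both instances, the theorem follows.

## 6 Proof of Theorem 3

We will use Theorem 3 of [T], in the following form. Consider the iteration
$$x_r(t+1)=x_r(t)+\alpha_r(t)\big(F_r(x^r(t))-x_r(t)+w_r(t)\big),$$
where each component of $x^r(t)$ is a past value of the corresponding component of $x$, with time indices that tend to infinity with probability 1. These indices and the stepsizes $\alpha_r(t)\in[0,1]$ may depend on the past, but are chosen before the noise $w_r(t)$ is drawn. With probability 1, we have $\sum_t\alpha_r(t)=\infty$, and $\sum_t\alpha_r^2(t)$ is bounded by a constant. The noise has zero conditional mean, and conditional variance at most a constant times $1+\max_{\tau\le t}\|x(\tau)\|_\infty^2$. The theorem states that if $\|F(x)-x^*\|_\infty\le\beta'\|x-x^*\|_\infty$ for some $\beta'<1$ and all $x$, then $x(t)$ converges to $x^*$ with probability 1.

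Our algorithm keeps a table on a set of representative pairs, in the spirit of [G, TV], and uses the features to remove the interpolation error.

Let $\epsilon=(1-\beta)/3$. Each pair $p$ defines a functional $Q\mapsto Q(p)$ in the unit ball of the dual of $(\mathcal S,\|\cdot\|_\infty)$. Let $R$ be a maximal set of pairs whose functionals are more than $\epsilon$ apart. By comparing volumes,
$$|R|\le(1+2/\epsilon)^d\le\big(7/(1-\beta)\big)^d.$$
By maximality, each pair $p$ has a representative $r(p)\in R$ such that
$$|Q(p)-Q(r(p))|\le\epsilon\|Q\|_\infty\qquad\text{for all }Q\in\mathcal S. \tag{13}$$
Since $\epsilon\le1/3$, it follows that $\|Q\|_\infty\le\frac32\max_{r\in R}|Q(r)|$ on $\mathcal S$.

For $x\in\mathbb R^R$, let $\Pi x$ minimize $\max_{r\in R}|Q(r)-x_r|$ over $Q\in\mathcal S$, with ties resolved by least Euclidean norm. Our estimate of $Q^*$ is
$$Q_x(p)=x_{r(p)}+(\Pi x)(p)-(\Pi x)(r(p)).$$
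Let $x^*$ be the restriction of $Q^*$ to $R$. By Assumption 1, $Q^*$ is a candidate in the minimization, so that $|\Pi x-Q^*|\le2\|x-x^*\|_\infty$ on $R$. Hence $\|\Pi x-Q^*\|_\infty\le3\|x-x^*\|_\infty$. Applying Eq. (13) to $\Pi x-Q^*$, we obtain
$$\|Q_x-Q^*\|_\infty\le(1+3\epsilon)\|x-x^*\|_\infty=(2-\beta)\|x-x^*\|_\infty. \tag{14}$$

When a pair $r\in R$ is simulated, with successor $j$, the algorithm moves $x_r$ toward $c_r+\beta\min_uQ_x(j,u)$. Its policy $\pi(x)$ is greedy with respect to $Q_x$. Let $F_r(x)$ be the expected value of this target. By Eqs. (1) and (14),
$$\|F(x)-x^*\|_\infty\le\beta(2-\beta)\|x-x^*\|_\infty,$$
and $\beta(2-\beta)<1$. Thus, $x^*$ is the unique fixed point of $F$, and $Q_{x^*}=Q^*$. With $r$ drawn uniformly from $R$, this is a sound algorithm of the form (2).

Equation (14) and the finite variance of the costs give the required bound on the noise. The theorem of [T] shows that $x(t)$ converges to $x^*$, and Eq. (14) shows that $Q_{x(t)}$ converges to $Q^*$.

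## 7 The Convergence of Q-Learning with Features

Q-learning with linear features has the form (2), with $m=d$. Adding a slowly moving target vector [ZYW] or an auxiliary weight vector [MSBS] gives $m=2d$, and estimating a gain matrix [DM] gives $m=d+d^2$. A nonlinear architecture trained on single transitions fits as well, with $m$ the number of parameters. Some of these methods use different stepsizes for different components, which does not change their fixed points. Part (a) of the next theorem therefore covers all of them. Part (b) shows that the sampling noise need not rescue the algorithm.

**Theorem 4** *Let $M_0$ be an $N$-ambiguous instance, and consider an algorithm with $m$ components for its setting.*

*a) If $m\le N$, the algorithm is not sound.*

*b) Suppose that $m(m+1)\le N$. Fix $x(0)$ and deterministic stepsizes $\alpha(t)\ge0$ with $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$. Suppose that, on $M_0$, the iteration (2) converges with positive probability to a fixed point $x^*$. Assume that $G$ is bounded near $x^*$, that the maps $x\mapsto\mu(p\mid x)G(x,p,c_p,j)$ are differentiable at $x^*$, and that all eigenvalues of the Jacobian of $f(\cdot\,;M_0)$ at $x^*$ have negative real parts. Then there is an instance on which $\pi(x^*)$ is not optimal and the iteration converges to $x^*$ with positive probability.*

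**Proof:** If there is no fixed point on $M_0$, the algorithm is not sound. Otherwise, let $x^*$ be one. Among instances with the costs of $M_0$, Eq. (3) shows that the $m$ components of $f(x^*;M)$ are linear statistics. Let $M_1$ be the corresponding instance in the definition of ambiguity. Then $x^*$ is a fixed point on both instances, and the action of $\pi(x^*)$ at $s^\circ$ is suboptimal in one of them. This proves part (a).

For part (b), we may assume that $\pi(x^*)$ is optimal for $M_0$, since otherwise $M_0$ is the desired instance. The $m^2$ entries of the Jacobian at $x^*$ are also linear statistics. We can therefore choose $M_1$ so that $x^*$ is a fixed point with the same Jacobian $A$, while $\pi(x^*)$ is not optimal.

The rest is a standard local argument. Let $\Gamma$ be the positive definite solution of $A^{\top}\Gamma+\Gamma A=-I$, and let $U(t)=(x(t)-x^*)^{\top}\Gamma(x(t)-x^*)$. By differentiability and local boundedness, there are positive constants $r$, $\nu$ and $C$ such that, on $M_1$,
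$$E[U(t+1)\mid\text{past}]\le(1-\nu\alpha(t))U(t)+C\alpha^2(t)\qquad\text{whenever }U(t)\le r.$$

Choose $t_0$ so large that $C\sum_{t\ge t_0}\alpha^2(t)\le r/4$ and the event $U(t_0)\le r/4$ has positive probability on $M_0$. The two instances have the same possible finite histories, so this event also has positive probability on $M_1$. We condition on it. The process
$$U(t)+C\sum_{s\ge t}\alpha^2(s)+\nu\sum_{s=t_0}^{t-1}\alpha(s)U(s),\qquad t\ge t_0,$$
stopped when $U(t)$ first exceeds $r$, is a nonnegative supermartingale with initial value at most $r/2$. With probability at least $1/2$, it is never stopped. Almost surely on that event, it converges, so that $U(t)$ converges and $\sum_s\alpha(s)U(s)$ is finite. Hence $U(t)$ tends to zero. **q.e.d.**

In Theorem 1, the optimal actions of $M_0$ are unique. The minimum over actions is therefore smooth near $Q^0$, and its presence in an update rule does not conflict with the hypothesis of part (b).

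By Theorems 1 and 4, a sound algorithm may need more than $e^{c\kappa}$ components when there are two actions. The setting of Section 4 has $2^{O(k)}$ pairs, so this is a fixed power of the size of the lookup table, although $k^2$ features represent $Q^*$ exactly. By Theorems 2, 3 and 4, for fixed $\beta<1$ and unrestricted action sets, the least number of components that suffices for soundness in every setting is $e^{\Theta(d)}$.

An algorithm outside the class (2) could avoid false fixed points, for example by examining the pairs one after another. The same construction shows that it cannot do so quickly. We say that a procedure *succeeds* if, on every instance with costs in $[-1,1]$, with probability at least $2/3$, it returns an action at $s^\circ$ whose $Q^*$-value is within $1/500$ of the minimum. The procedure may be adaptive and randomized, with unlimited memory and computation.

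**Theorem 5** *a) In the setting of Theorem 1, suppose that a query returns the exact transition probabilities and cost distribution of any chosen pair. Every successful procedure makes at least $e^{c\kappa}$ queries, in expectation, on $M_0$.*

*b) Let $\min\{d,H\}$ exceed an absolute constant. There is an undiscounted setting with $H$ stages, at most $d$ features and at most two actions per state, in which every successful procedure needs an expected number of at least $\exp(c\sqrt{\min\{d,H\}})$ simulated transitions on some instance. This holds even if any pair at any stage may be simulated.*

**Proof:** Let $M^z=M(v^z,0)$, with costs normalized as at the end of Section 4. By Eq. (5), its optimal Q-function is $Q^z$. It differs from $M_0$ only at the nodes where $v^z\ne0$.

Draw $z$ uniformly, and run the procedure on $M_0$ and on $M^z$ with the same internal randomness. Let $q$ be the expected number of queries in the first run. That run is independent of $z$. By Lemma 2, the probability that the two runs ever differ is at most $q\eta$. The first run must return *stop* with probability at least $2/3$, and the second with probability at most $1/3$. Hence $q\ge1/(3\eta)$, which proves part (a).

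For part (b), let $k$ be the largest multiple of 48 with $k^2\le\min\{d,H\}$, and let $\beta=1-1/(10k)$. Equation (8) holds, so we can form $M_0$ and the instances $M^z$. We convert each of them to an undiscounted problem with stages $t=0,\dots,H-1$. At a stage $t<H-1$, we keep the transition probabilities and multiply the costs by $\beta^t$. At the last stage, the cost of the pair $p$ is $\pm1$, with mean $\beta^{H-1}Q^*(p)$.

By backward induction, the optimal Q-function at stage $t$ is $\beta^tQ^*$. The optimal Q-functions of all these problems thus lie in a common space of dimension at most $d$. We take $s^\circ$ at stage 0.

We couple the two runs as before. A sample from the last stage can be coupled so that it differs with probability at most $\beta^{H-1}\le e^{-(k-1)/10}$. We obtain $q\,(\eta+e^{-(k-1)/10})\ge1/3$, and the result follows. **q.e.d.**

## 8 Concluding Remarks

We have shown that a short linear representation of $Q^*$ does not, in general, lead to a sound stochastic approximation algorithm with few components. The obstruction comes from the choice between actions. With one action per state and $\beta<1$, Eq. (1) is linear, at most $d$ of its equations determine the solution in $\mathcal S$, and, given the costs, $d^2$ linear statistics certify $Q^*$. With two actions and a long enough horizon, no polynomial number suffices.

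Theorem 4 does not cover rules that change with time, or updates that combine several transitions nonlinearly, as do multistep returns and two samples from the same pair. It also leaves open whether noise can drive the iteration away from a false fixed point that is degenerate or not smooth. Theorem 5 applies to all of these, but limits only their speed. Additional assumptions on the transition probabilities can change the picture, as the sample bounds of [XJ] show.

For two actions and $1/(1-\beta)$ of order $\sqrt d$, the logarithm of the required number of components lies between a multiple of $\sqrt d$ and a multiple of $d\log d$. We do not know its exact order.
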